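# The Price of a Single Prior in Multi-task Causal Learning with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAG-GP model of Aglietti et al. (2020) learns the intervention functions of a causal graph from one Gaussian process (GP) prior on a shared base function. We determine how much accuracy can be lost by using one prior for $M$ functions, however well it is chosen. We assume known integrating measures, fixed experiments with Gaussian noise, and a base function in a ball of a reproducing kernel Hilbert space. The worst-case mean squared error on each function is divided by that of the best linear estimator designed for that function alone. The *price* is the largest of these $M$ ratios.

In the worst case over problems, the price of the best prior is $(\frac14+o(1))\sqrt M$. If a data-dependent, possibly randomized rule selects the prior from a list of $2^b$, the price is $\Theta(\sqrt{M/(b+1)}+\log M)$. If a fixed prior must report, for every function, a posterior variance of at least half its worst-case error, the price is $\Theta(M)$. The upper bounds hold on every graph that admits a base function. The lower bounds hold on graphs without confounding, against estimators that transfer nothing, and allow $M=2^d-1$ for $d$ treatments.

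## 1 Introduction

An investigator who can manipulate several variables rarely has only one causal question. A pharmacologist studying $d$ drugs may want the dose–response curve of each drug, the response surface of each pair, and so on up to the full combination. There are $2^d-1$ such *intervention functions*, and experiments on one are informative about others.

Aglietti et al. (2020) exploit this by writing every intervention function as an integral transform of one *base function*. A GP prior on the base function induces a joint model, called DAG-GP. A single modelling decision then serves all tasks, and the predictions are mutually consistent.

That decision must also settle every trade-off between bias and variance at once. Suppose that many partial drug combinations have each been measured fairly precisely. To predict any one of them well, the model must follow its measurements. Consistency then carries the noise of all these measurements into the prediction for the full combination, where it accumulates. Shrinking the measurements protects the full combination but damages the partial ones. This paper determines how far a better prior can resolve the conflict.

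### 1.1 Motivation and Contributions

The experiments of Aglietti et al. use fixed hyperparameters, and the authors suggest that optimizing them could improve performance. They also emphasize calibrated uncertainty. In the setting of Section 2, we establish the worst-case limits of both aims.

- **One prior.** Every problem with $M$ tasks has a Gaussian prior of price at most $\frac14\sqrt M+O(M^{1/4})$. The exponent and the constant $\frac14$ are optimal.
- **Tuning.** With $b$ bits of data-dependent, possibly randomized tuning, the optimal price has order $\sqrt{M/(b+1)}+\log M$.
- **Calibration.** Requiring a fixed prior to be calibrated within a factor of two on every task raises the optimal price to order $M$.
- **A plain example.** A loss exponential in $d$ occurs, at a suitable noise level, with $d$ independent causes and a base function in the unit ball of the RBF kernel.

### 1.2 Related work

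Aglietti et al. (2020) study when a base function exists and evaluate DAG-GP empirically. Javidian (2026) couples intervention functions through shared parameters and proves rank and regret bounds for linear Gaussian models. Hvarfner et al. (2026) identify the difficulty of inferring task correlations as a source of negative transfer in multi-task GPs. The obstruction studied here remains when the operators linking the tasks are known exactly.

The closest statistical work concerns one estimator judged by several losses. Bickel and Ritov (2003) ask when a nonparametric estimator can be plugged into many functionals without loss. Cai, Low and Zhao (2007) prove logarithmic trade-offs between global and pointwise risk. Our examples build on that tension between a total error and its components. The $\log M$ term in our bounds is of their type, follows from the argument of Brown and Low (1996), and is not claimed as new. Knapik et al. (2011) show that a linear functional and the whole function can call for Gaussian priors of different regularity. Matsuda (2022) adapts to quadratic losses on multivariate Sobolev ellipsoids using a nonlinear estimator.

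For one quadratic loss, the link between minimax linear estimation and least favourable Gaussian priors is classical (Pinsker, 1980; Pilz, 1986), and linear estimators are near-optimal (Juditsky and Nemirovski, 2018). Applying this theory to the normalized sum of $M$ losses gives price $M$. We use the same variational idea with a different loss to reach $\frac14\sqrt M$. Selection among linear smoothers is also well studied for one loss (Arlot and Bach, 2009; Bellec and Yang, 2019). To our knowledge, the sharp dependence on $M$ for Gaussian priors and its trade-off with $b$ are new.

## 2 Background and Problem setup

Consider a structural causal model with outcome $Y$ and $M$ intervention sets $\mathbf X_s$. The intervention functions, or *tasks*, are
$$t_s(\mathbf x)=\mathbb E[Y\mid \mathrm{do}(\mathbf X_s=\mathbf x)].$$
We assume that there is a base function $f$ and known probability measures $\pi_s$, the *integrating measures*, such that
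$$t_s(\mathbf x)=\int f(\mathbf z)\,\pi_s(\mathbf x,d\mathbf z).$$
Without confounding, one can take $f(\mathbf z)=\mathbb E[Y\mid\mathrm{do}(\mathrm{Pa}(Y)=\mathbf z)]$ and let $\pi_s(\mathbf x,\cdot)$ be the law of $\mathrm{Pa}(Y)$ under the intervention. Our examples need only this case.

We use the DAG-GP likelihood: an experiment at $(s,\mathbf x)$ returns $t_s(\mathbf x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known.

### 2.1 Problem setup

A *problem* consists of the tasks, a fixed finite list of experiments, a finite evaluation grid for each task, and a reproducing kernel Hilbert space $\mathcal H$ with bounded kernel. The base function lies in the unit ball of $\mathcal H$. Other centres and radii reduce to this case by translation and scaling. The loss on a task is the mean squared error over its grid.

Only finitely many bounded linear functionals of $f$ are involved. Project $f$ onto a finite-dimensional subspace containing their representers, and let $u$ be its orthonormal coordinates. After dividing the outcomes by $\sigma$, we have
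$$y=Au+\xi,\qquad \xi\sim\mathcal N(0,I),\qquad |u|\le1.$$
The loss of an estimate $\hat u$ on task $s$ is $|L_s(\hat u-u)|^2$ for a matrix $L_s$, which we assume is nonzero. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Logarithms are natural.

**Definition 2.1.** The *risk* on task $s$, the *benchmark* for task $s$, and the *price* are
$$R_s(\hat u)=\sup_{|u|\le1}\mathbb E|L_s(\hat u-u)|^2,\qquad r_s=\min_G\left\{\|L_s-GA\|^2+\|G\|_F^2\right\},\qquad \rho(\hat u)=\max_s\frac{R_s(\hat u)}{r_s}.$$

Thus $r_s>0$ is the smallest worst-case error of a linear estimator $Gy$ of $L_su$. Multiplying any $L_s$ by a positive constant leaves the price unchanged.

A Gaussian prior on $u$ defines a GP prior on $f$, and hence a DAG-GP model. The price of a prior is the price of its posterior mean. In our lower bounds, $f$ has a finite domain and $\mathcal H$ contains all functions on it, so every GP prior is covered.

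## 3 The limits of a joint Gaussian model

Our question is: *how close can one prior come to being optimal for every intervention function?* Section 3.1 gives the answers, and Section 3.2 describes the main construction. Proofs are in the appendix.

### 3.1 Characterization of the price

**Theorem 3.1. Square-root law.** *Every problem with $M$ tasks has a centred Gaussian prior with*
$$\rho\le\tfrac14\sqrt M+\tfrac32M^{1/4}+\tfrac32 .$$
*For every $M\ge2$, there is a problem without confounding in which every Gaussian prior, and indeed every affine estimator $\hat u$, has*
$$\rho\ge\tfrac14\sqrt{M-1}.$$

The upper bound does not depend on the kernel, the grids, the input dimensions or the number of experiments.

Fitting hyperparameters makes the estimator nonlinear, so it could escape this lower bound. We measure the amount of tuning as follows.

**Definition 3.1.** For an integer $b\ge0$, a *$b$-bit model* consists of a list of at most $2^b$ Gaussian priors and a selection rule. The list may depend on the problem. The rule may depend on $y$ and may be randomized. The output is the posterior mean under the selected prior.

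For instance, fitting $h$ hyperparameters stored as 64-bit numbers gives a $64h$-bit model, whatever fitting criterion is used.

**Theorem 3.2. Value of tuning.** *There are absolute constants $c,C>0$ such that the following holds for all $M\ge3$ and $b\ge0$. Every problem with $M$ tasks has a $b$-bit model with*
$$\rho\le C\left(\sqrt{\frac M{b+1}}+\log M\right).$$
*There is a problem with $M$ tasks and no confounding in which every $b$-bit model has*
$$\rho\ge c\left(\sqrt{\frac M{b+1}}+\log M\right).$$

We next consider the uncertainty reported by a fixed prior. Let $P$ be its posterior covariance. Then $v_s=\operatorname{tr}(L_sPL_s^\top)$ is the posterior variance of $t_s$, averaged over its grid. Call the prior *$a$-calibrated* if $R_s\le a\,v_s$ for every task.

**Theorem 3.3. Cost of calibration.** *Every problem with $M$ tasks has a $2$-calibrated Gaussian prior with $v_s\le Mr_s$ for all $s$, and hence $\rho\le2M$. For every $M\ge2$ and $a\ge1$, there is a problem without confounding in which every $a$-calibrated Gaussian prior has $\rho\ge(M-1)/(8a)$.*

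The last bound concerns the actual prediction error. Calibration can force the posterior mean itself to be much less accurate.

When $M=2^d-1$, the tasks in all three lower bounds can be taken to be all nonempty subsets of $d$ treatments.

### 3.2 The balanced prior

For a centred prior with covariance $K\succeq0$, put
$$H=KA^\top(I+AKA^\top)^{-1},\qquad E=I-HA,\qquad S=AH,\qquad P=EK. \tag{1}$$
The posterior mean is $Hy$, its error is $-Eu+H\xi$, and the posterior covariance is $P$. The matrix $S$ is symmetric, with $0\preceq S\preceq I$.

Let $G_s$ attain the benchmark $r_s$, and set $B_s=L_s-G_sA$. Then
$$L_s=B_s+G_sA,\qquad \|B_s\|^2+\|G_s\|_F^2=r_s. \tag{2}$$
This splits each task into a part that its benchmark ignores and a part that it reads from the data. A joint model must keep the bias small in every $G_sA$ while passing little noise through every $B_s$. The following lemma does both.

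**Lemma 3.1. Balanced prior.** *Let $\Gamma\succeq0$ be a matrix on the data space, let $0<\alpha<1$, and set $W=\alpha I+A^\top\Gamma A$. The function $\operatorname{tr}(WP)-\operatorname{tr}K$ attains its maximum over $K\succeq0$. Every maximizer satisfies*
$$\alpha|Eu|^2+|\Gamma^{1/2}AEu|^2\le|u|^2\ \text{ for all }u,\qquad \|H\|_F^2\le\frac{\operatorname{tr}\Gamma}{16(1-\alpha)}. \tag{3}$$

For Theorem 3.1, we take $\Gamma$ to be a weighted sum of the matrices $G_s^\top G_s$. For Theorem 3.2, we divide the tasks into groups and give each group one integer weight as a hyperparameter.

## 4 A bird's-eye view

The table gives the best achievable price in the worst case over problems.

| Model | $M$ tasks | All subsets of $d$ treatments |
|---|---|---|
| One $2$-calibrated prior | $\Theta(M)$ | $\Theta(2^d)$ |
| One prior | $(\frac14+o(1))\sqrt M$ | $(\frac14+o(1))\,2^{d/2}$ |
| $b$-bit model | $\Theta(\sqrt{M/(b+1)}+\log M)$ | $\Theta(2^{d/2}/\sqrt{b+1}+d)$ |

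In particular, polynomially many bits of hyperparameters leave the exponent $d/2$ unchanged. Guaranteeing a price polynomial in $d$ takes $2^d/\mathrm{poly}(d)$ bits.

## 5 Examples

The lower bounds use two causal graphs with a common structure.

**Definition 5.1.** A problem with tasks $0,1,\dots,N$ is a *block problem* with parameters $(N,m,\nu,\kappa)$, where $\kappa\ge1$, if the following holds after rescaling the $L_s$. There are orthogonal $m$-dimensional subspaces $V_1,\dots,V_N$, with sum $V$ and orthogonal projections $\Pi_1,\dots,\Pi_N,\Pi$, such that:

- **(B1)** $|Av|^2=(m/\nu)|v|^2$ for all $v\in V$.
- **(B2)** $|L_0v|\ge|\Pi v|$ and $|L_sv|\ge|\Pi_sv|$ for all $v$ and all $s\ge1$.
- **(B3)** $r_0\le1$ and $r_s\le\kappa\nu$ for all $s\ge1$.

**Proposition 5.1. Block lower bounds.** *Consider a block problem.*

1. *If $\nu=N^{-1/2}$, every affine estimator has $\rho\ge\sqrt N/(4\kappa)$.*
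2. *Suppose that $p=8(b+1)\le N$, that $m\ge64p$ is divisible by $4$, and that $\nu=1/(2\sqrt{Np})$. Every rule selecting among at most $2^b$ fixed affine estimators has $\rho\ge\sqrt{N/p}/(512\kappa)$.*

In both examples, (B3) is achieved without transfer. Each task $s\ge1$ reports its own measurements, and task $0$, which has no experiments, reports zero. The lower bounds therefore exhibit negative transfer.

### 5.1 Independent causes

Let $X_1,\dots,X_d$ be independent and uniform on $k\ge2$ levels, with edges $X_i\to Y$ only. Then $t_s=\mathbb E[f(\mathbf X)\mid\mathbf X_s]$. Let $\mathcal H$ be $L^2$ of the uniform measure.

Fix $1\le j<d$. Task $0$ is the full set, and the other tasks are the $N=\binom dj$ sets of size $j$. Each grid contains all combinations of levels. Run one experiment at every grid point of every task of size $j$.

Let $V_s$ consist of the functions of $\mathbf X_s$ that have mean zero in each coordinate separately. These spaces are orthogonal and have dimension $m=(k-1)^j$. Conditional expectation is an orthogonal projection whose range contains $V_s$, which gives (B2). For $f\in V$ we have $t_s=\Pi_sf$, so $|Af|^2=k^j|f|^2/\sigma^2$. Finally, $r_s\le\sigma^2$ and $r_0\le1$. This is a block problem with
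$$\kappa=\Big(\frac k{k-1}\Big)^j,\qquad \nu=\sigma^2/\kappa .$$

Letting $k\to\infty$ shows that the constant $\frac14$ is already optimal on these graphs. An exponential loss also persists for the RBF kernel $\exp(-|\mathbf x-\mathbf x'|^2/2)$.

**Corollary 5.1. RBF ball.** *Let $d\ge6$, $j=\lfloor d/2\rfloor$, $k=4d+1$ and $8(b+1)\le\binom dj$. Place the levels at $3,6,\dots,3k$, and let $\mathcal H$ be the RBF space on this grid. For some noise level, every $b$-bit model has $\rho\ge c\,(1.35)^d/\sqrt{b+1}$, where $c>0$ is absolute.*

Evaluating the remaining intervention sets as well can only increase the price.

### 5.2 One mediator

Consider the graph $X_1,\dots,X_d\to Z\to Y$, where $Z$ is not manipulable. Choose a family $\mathcal S$ of $N\le2^d-2$ nonempty proper subsets of $[d]$, and put $\Omega=\mathcal S\times[m]$. The tasks are the members of $\mathcal S$ and the full set, which is task $0$.

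Each $X_i$ has interventional domain $\Omega$ and takes a null value $\circ$ when left alone. The grids are the full interventional domains. Writing $s$ for the set of non-null treatments, define
$$Z=\begin{cases}(s,\ \text{second coordinate of }X_{\min s})&s\in\mathcal S,\\ X_1&s=[d],\\ \circ&\text{otherwise,}\end{cases}\qquad Y=f(Z)+\mathcal N(0,\sigma^2).$$
Take $\mathcal H=\ell^2(\Omega\cup\{\circ\})$ and $\sigma^2=\nu/m$. For each $(s,i)\in\Omega$, run one experiment on $s$ that produces $Z=(s,i)$.

Let $V_s$ be the functions supported on $\{s\}\times[m]$. After rescaling, $|L_sf|=|\Pi_sf|$ and $|L_0f|=|\Pi f|$. The matrix $A$ is $1/\sigma$ times restriction to $\Omega$. Also $r_s\le m\sigma^2=\nu$ and $r_0\le1$. This is a block problem with $\kappa=1$, for any $N$, $m$ and $\nu$.

## 6 Conclusions

Deriving $M$ intervention functions from one Gaussian prior can cost a factor of about $\frac14\sqrt M$ in squared error, and a balanced prior never costs asymptotically more. Tuning reduces this factor only by the square root of the number of bits used, down to a logarithmic floor. Calibration raises it to order $M$.

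These are worst-case statements over a ball of functions, and the examples use unfavourable noise levels. They do not contradict the empirical gains reported for DAG-GP on small graphs, or the average-case optimality of a correctly specified prior. Our upper bounds are statistical, since computing the priors involves all $M$ tasks. Estimated integrating measures and experiments chosen from earlier outcomes are not covered.

## 7 Broader Impact

A joint causal model can be accurate for most interventions and still be much worse than a direct estimate for the one that drives a decision. Where direct measurements exist, our results support checking the joint predictions against them task by task.

## Appendix: Proofs

For an affine estimator $\hat u=u_0+Hy$, averaging the errors at $u$ and $-u$ gives
$$R_s\ge\|L_s(I-HA)\|^2+\|L_sH\|_F^2, \tag{4}$$
with equality when $u_0=0$.

The matrices in (1) satisfy the standard identities
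$$E=(I+KA^\top A)^{-1},\qquad H=PA^\top,\qquad P=EKE^\top+HH^\top .$$
Differentiating $P=EK$ gives
$$dP=E\,dK\,(I-A^\top AP)=E\,dK\,E^\top. \tag{5}$$

### A.1 Proof of Lemma 3.1

We have $P\preceq K$ and $APA^\top=S\preceq I$. The objective is therefore at most $\operatorname{tr}\Gamma-(1-\alpha)\operatorname{tr}K$. It is continuous, so a maximizer exists.

By (5), its gradient is $-Q$, where $Q=I-E^\top WE$. At a maximizer, adding a positive semidefinite matrix to $K$ cannot increase the objective, so $Q\succeq0$. This is the first inequality in (3).

Rescaling $K$ cannot increase the objective either, so $\operatorname{tr}(QK)=0$. Both matrices are positive semidefinite, which implies $QK=0$. Hence $QH=0$, that is,
$$H^\top H=(EH)^\top W(EH).$$
Now $EH=H(I-S)$ and $AEH=S(I-S)$. Taking traces,
$$\|H\|_F^2=\alpha\|H(I-S)\|_F^2+\operatorname{tr}\big(\Gamma S^2(I-S)^2\big)\le\alpha\|H\|_F^2+\tfrac1{16}\operatorname{tr}\Gamma,$$
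because $x^2(1-x)^2\le1/16$ on $[0,1]$. ∎

### A.2 Proof of Theorem 3.1

Rescale so that every $r_s=1$. Put $\beta_s=\|B_s\|$ and $\gamma_s=\|G_s\|_F$, so that $\beta_s^2+\gamma_s^2=1$. Apply Lemma 3.1 with
$$\theta=\frac{\sqrt M}4,\qquad \alpha=\frac1{1+\sqrt\theta},\qquad \Gamma=\frac1\theta\sum_{s:\gamma_s>0}\frac{G_s^\top G_s}{\gamma_s^2}.$$
Since $\operatorname{tr}\Gamma\le M/\theta=16\theta$, we get $\|H\|_F^2\le\theta/(1-\alpha)=\theta+\sqrt\theta$.

For $|u|\le1$, equation (2) gives
$$|L_sEu|\le\beta_s|Eu|+\gamma_s\sqrt\theta\,|\Gamma^{1/2}AEu|.$$
By Cauchy–Schwarz and (3), $\|L_sE\|^2\le\beta_s^2/\alpha+\gamma_s^2\theta$.

Next, $L_sH=B_sH+G_sS$, so $\|L_sH\|_F\le\beta_s(\theta+\sqrt\theta)^{1/2}+\gamma_s$. Adding the squared bias and the variance,
$$R_s\le\beta_s^2(\theta+2\sqrt\theta+1)+\gamma_s^2(\theta+1)+2\beta_s\gamma_s(\theta+\sqrt\theta)^{1/2}\le\theta+3\sqrt\theta+\tfrac32 .$$
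This is the upper bound. The lower bound is Proposition 5.1(1), applied to the mediator example with $N=M-1$. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Rescale so that every $r_s=1$. Let $q=\min\{M,\lfloor b/2\rfloor+1\}$ and $\tau=\sqrt{M/q}$. Partition the tasks into $q$ groups, each of size at most $2M/q$.

*Step 1, the list.* For each vector $w$ of $q$ positive integers with sum $2q$, set
$$\Gamma_w=\frac1{q\tau}\sum_g w_g\sum_{s\in g}G_s^\top G_s .$$
There are $\binom{2q-1}{q-1}\le4^{q-1}\le2^b$ such vectors, and $\operatorname{tr}\Gamma_w\le4\tau$. Apply Lemma 3.1 to each $\Gamma_w$ with $\alpha=1/2$. For $|u|\le1$, the resulting priors satisfy
$$|E_wu|^2\le2,\qquad \|H_w\|_F^2\le\frac\tau2,\qquad \sum_gw_g\sum_{s\in g}|G_sAE_wu|^2\le q\tau. \tag{6}$$

*Step 2, a mixture with small bias.* Fix $u$ in the unit ball. Given a probability vector $\lambda$ on the tasks, let $\lambda(g)$ be the mass of group $g$. The integers $\lfloor q\lambda(g)\rfloor+1$ sum to at most $2q$, so some listed $w$ has $w_g\ge q\lambda(g)$ for all $g$. For this $w$, (6) gives $\sum_s\lambda_s|G_sAE_wu|^2\le\tau$.

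By the minimax theorem for finite games, there is a distribution $\mu_u$ on the list with
$$\max_s\sum_w\mu_u(w)\,|G_sAE_wu|^2\le\tau. \tag{7}$$

*Step 3, the selection rule.* For a distribution $\mu$ on the list, define
$$\Delta(\mu,y)=\max_s\sum_w\mu(w)\,|L_sH_wy-G_sy|^2 .$$
The rule takes the minimizer $\hat\mu$ of least Euclidean norm, draws $w\sim\hat\mu$, and returns $H_wy$. Since $\mathbb E|G_sy-L_su|^2\le1$,
$$\mathbb E|L_s(\hat u-u)|^2\le2+2\,\mathbb E\Delta(\hat\mu,y)\le2+2\,\mathbb E\Delta(\mu_u,y).$$

*Step 4, the noise.* By (2),
$$L_sH_wy-G_sy=B_s(u-E_wu)+B_sH_w\xi-G_sAE_wu-G_s(I-S_w)\xi .$$
The first term has squared norm at most $(1+\sqrt2)^2<6$. The second has norm at most $|H_w\xi|$, for every $s$. Using (6) and (7),
$$\mathbb E\Delta(\mu_u,y)\le4\Big(6+\frac\tau2+\tau+\mathbb E\max_s\xi^\top Q_s\xi\Big),$$
where
$$Q_s=\sum_w\mu_u(w)(I-S_w)G_s^\top G_s(I-S_w).$$

Each $Q_s$ is deterministic and positive semidefinite, with eigenvalues $x_i$ summing to at most $1$. Since $1-x/2\ge2^{-x}$ on $[0,1]$,
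$$\mathbb E\,e^{\xi^\top Q_s\xi/4}=\prod_i(1-x_i/2)^{-1/2}\le\sqrt2 .$$
Jensen's inequality gives $\mathbb E\max_s\xi^\top Q_s\xi\le4\log(\sqrt2M)$. Therefore
$$\rho\le12\tau+32\log M+62,\qquad \tau\le\max\big\{1,\sqrt{2M/(b+1)}\big\}.$$

**Lower bound.** Put $N=M-1\ge2$ and $p=8(b+1)$. If $p\le N$, apply Proposition 5.1(2) to the mediator example with $m=64p$. This gives a lower bound of order $\sqrt{M/(b+1)}$. If $p>N$, that quantity is at most $\sqrt8$. It remains to find a problem with price of order at least $\log M$, since we can then use whichever problem gives the larger bound.

Take the mediator example with $m=1$ and $\nu=2/\log N$. Let $e_s$ be the unit coordinate vector spanning $V_s$, and write $\hat u_s=\langle e_s,\hat u\rangle$. Suppose that some estimator has $\rho\le1/(8\nu)=(\log N)/16$.

At $u=e_s$, Markov's inequality gives $\mathbb P(\hat u_s\ge\frac12)\ge\frac12$. The likelihood ratio of $u=e_s$ to $u=0$ has second moment $e^{1/\nu}=\sqrt N$ under $u=0$. By Cauchy–Schwarz, the same event has probability at least $1/(4\sqrt N)$ under $u=0$. Summing over $s$ yields
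$$\rho\ge R_0\ge\sqrt N/16>(\log N)/16,$$
a contradiction. ∎

### A.4 Proof of Theorem 3.3

**Upper bound.** Maximize
$$\sum_s\log v_s(K)-\operatorname{tr}K$$
over $K\succeq0$. This function is upper semicontinuous and is finite at $K=I$. It tends to $-\infty$ as $\operatorname{tr}K\to\infty$, because $v_s\le\|L_s\|^2\operatorname{tr}K$. A maximizer therefore exists, and it has every $v_s>0$.

By (5), the gradient there is $E^\top WE-I$, where now $W=\sum_sL_s^\top L_s/v_s$. The two optimality conditions used in A.1 give
$$E^\top WE\preceq I,\qquad \operatorname{tr}K=\operatorname{tr}(WEKE^\top)\le\operatorname{tr}(WP)=M .$$
The first implies $\|L_sE\|^2\le v_s$. Since $HH^\top\preceq P$, we also have $\|L_sH\|_F^2\le v_s$. Thus $R_s\le2v_s$.

The number $v_s$ is the Bayes risk for task $s$ under $\mathcal N(0,K)$. It is at most the average risk of the estimator $G_sy$, so
$$v_s\le\operatorname{tr}(B_sKB_s^\top)+\|G_s\|_F^2\le Mr_s .$$

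**Lower bound.** Take the mediator example with $N=M-1$, $m=1$ and $\nu=1/(2a)$. Put $h_s=\langle e_s,HAe_s\rangle$. Since $HA=PA^\top A$ and $A^\top Ae_s=e_s/\nu$, we have $v_s=\nu h_s$.

Calibration and (4) give
$$(1-h_s)^2\le R_s\le a\nu h_s=h_s/2 .$$
Hence every $h_s\ge\frac12$. Inequality (8) below then yields $\rho\ge R_0\ge N\nu/4=N/(8a)$. ∎

### A.5 Proof of Proposition 5.1

**Part 1.** Choose an orthonormal basis of each $V_s$. For a basis vector $e$, put $h_e=\langle e,HAe\rangle$.

If $h_e<\frac12$ for some $e\in V_s$, then (4) and (B2) give $R_s\ge\frac14$. Hence $\rho\ge1/(4\kappa\nu)$.

Otherwise, (B1) gives $\frac12\le h_e\le|H^\top e|\sqrt{m/\nu}$ for all $Nm$ basis vectors. Therefore
$$\rho\ge R_0\ge\|\Pi H\|_F^2=\sum_e|H^\top e|^2\ge\frac{N\nu}4 . \tag{8}$$
With $\nu=N^{-1/2}$, both cases give the claim.

**Part 2.** We show that, with probability at least one half, all estimators in the list fail simultaneously.

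*Step 1, a small-ball estimate.* For a matrix $T$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the Eckart–Young theorem lets us define
$$\Lambda_\ell(T)=\sum_{i>\ell}\sigma_i^2=\min_{\operatorname{rank}F\le\ell}\|T-F\|_F^2 .$$
We claim that if $\zeta$ is standard Gaussian and $z$ is independent of $\zeta$, then
$$\mathbb P\big(|T\zeta+z|^2<\Lambda_\ell(T)/2\big)\le e^{-\ell/16}. \tag{9}$$

Anderson's inequality says that translating a symmetric convex set cannot increase its centred Gaussian measure. We may therefore take $z=0$, and we may assume $\Lambda_\ell(T)>0$. Put $a_i=\min\{\sigma_i^2,\sigma_\ell^2\}$ and $\Lambda=\sum_ia_i$. Then $\Lambda\ge\Lambda_\ell(T)$ and $\sum_ia_i^2\le\sigma_\ell^2\Lambda\le\Lambda^2/\ell$. In singular coordinates, $|T\zeta|^2\ge\sum_ia_i\zeta_i^2$.

For nonnegative $a_i$ and $x>0$, Lemma 1 of Laurent and Massart (2000) states that
$$\mathbb P\Big(\sum_ia_i\zeta_i^2\le\sum_ia_i-2\big(x\textstyle\sum_ia_i^2\big)^{1/2}\Big)\le e^{-x}.$$
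Taking $x=\ell/16$ proves (9). From now on $\ell=m/4\ge16p$, so the bound in (9) is at most $e^{-p}$.

*Step 2, two kinds of estimator.* By (B1), we can write $\xi=\sqrt{\nu/m}\,A\zeta+\xi'$, where $\zeta$ is standard Gaussian on $V$ and $\xi'$ is independent of $\zeta$. For $u\in V$, each listed estimator $\hat u=u_0+Hy$ satisfies
$$\Pi\hat u=T\big(u+\sqrt{\nu/m}\,\zeta\big)+z,\qquad T=\Pi HA|_V,\quad z=\Pi(u_0+H\xi'). \tag{10}$$

Let $T_{ss}=\Pi_sT|_{V_s}$. Say that the estimator *follows* block $s$ if $|(T_{ss}-I)v|\le|v|/2$ throughout some $2\ell$-dimensional subspace of $V_s$. Call it *wide* if it follows at least $N/2$ blocks, and *narrow* otherwise.

Suppose it is wide, and let $F$ have rank at most $\ell$. Each followed block contains $\ell$ orthonormal vectors $v\in\ker F$ with $|Tv|\ge\frac12$. Vectors from different blocks are orthogonal, so
$$\Lambda_\ell(T)\ge N\ell/8. \tag{11}$$

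If an estimator does not follow $s$, more than $2\ell$ of the $4\ell$ singular values of $T_{ss}-I$ exceed $\frac12$. Hence
$$\Lambda_\ell(T_{ss}-I)\ge\ell/4. \tag{12}$$

*Step 3, a difficult base function.* Choose $p$ of the $N$ blocks uniformly without replacement. By Hoeffding (1963), the sampled proportion of any fixed set exceeds its population proportion by $t$ with probability at most $e^{-2pt^2}$. A narrow estimator thus follows more than $3p/4$ of the chosen blocks with probability at most $e^{-p/8}<2^{-b}$.

We can therefore fix a set $J$ of $p$ blocks such that every narrow estimator fails to follow at least $p/4$ of them. Draw $u$ from the centred Gaussian on $\bigoplus_{s\in J}V_s$ with covariance $I/(2pm)$, independently of the noise. A Chernoff bound gives
$$\mathbb P(|u|>1)\le(2/e)^{pm/2}\le e^{-p}.$$

*Step 4, simultaneous failure.* For a wide estimator, apply (9) to the term containing $\zeta$ in (10). By (11), except with probability $e^{-p}$,
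$$|\Pi(\hat u-u)|^2\ge\frac\nu m\cdot\frac{N\ell}{16}=\frac{N\nu}{64}.$$

Now take a narrow estimator and a block $s\in J$ that it does not follow. The vector $\Pi_s(\hat u-u)$ equals $(T_{ss}-I)\Pi_su$ plus a vector independent of $\Pi_su$. By (9) and (12), except with probability $e^{-p}$,
$$|\Pi_s(\hat u-u)|^2\ge\frac1{2pm}\cdot\frac\ell8=\frac1{64p}.$$

Since $(2^bp+1)e^{-p}\le\frac12$, with probability at least $\frac12$ we have $|u|\le1$ and all these inequalities hold. On this event, whichever estimator is selected,
$$D:=|\Pi(\hat u-u)|^2+\frac1{p\nu}\sum_{s\in J}|\Pi_s(\hat u-u)|^2\ge\min\Big\{\frac{N\nu}{64},\frac1{256p\nu}\Big\}=\frac{\sqrt{N/p}}{128}.$$

On the other hand, (B2) and (B3) give $\mathbb E[D\mid u]\le(1+\kappa)\rho\le2\kappa\rho$ whenever $|u|\le1$. Therefore
$$2\kappa\rho\ge\mathbb E\big[D\,\mathbf 1\{|u|\le1\}\big]\ge\frac{\sqrt{N/p}}{256}.$$
This proves the claim. ∎

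### A.6 Proof of Corollary 5.1

For the $L^2$ ball, Section 5.1 gives a block problem with $N=\binom dj\ge2^d/(d+1)$ and $\kappa\le e^{1/8}$. Its block dimension $m=(4d)^j$ is divisible by $4$. For $d\ge6$, we have $m\ge64\cdot2^d\ge64p$, where $p=8(b+1)$. For a suitable $\sigma$, Proposition 5.1(2) gives a price of at least an absolute constant times
$$\frac{2^{d/2}}{\sqrt{(d+1)(b+1)}}.$$

The one-dimensional RBF Gram matrix has unit diagonal, and its off-diagonal row sums are at most
$$\eta=2\sum_{i\ge1}e^{-9i^2/2}<0.0223 .$$
Its eigenvalues lie in $[1-\eta,1+\eta]$, and the Gram matrix on the grid is its $d$-fold tensor power.

Rescale $f$ and $\sigma$ by a common factor, which leaves prices unchanged. We can arrange that the RBF ball contains the unit $L^2$ ball and lies inside the $L^2$ ball of squared radius
$$\Big(\frac{1+\eta}{1-\eta}\Big)^d\le1.046^d .$$
Passing from the unit $L^2$ ball to the RBF ball cannot decrease any risk, and it multiplies each benchmark by at most $1.046^d$. Since $\sqrt2/1.046>1.352$, the factor $\sqrt{d+1}$ is absorbed by lowering the base to $1.35$. ∎
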